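# Estimating Self-Exciting Processes from Records Shorter than Their Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a binary self-exciting process of order $p$ with $s$ active lags from $N$ consecutive samples. Existing guarantees require $N>p$, because they assume that a full history is observed. We show that much shorter records suffice. For $s=p^\sigma$ randomly placed excitatory lags of comparable weight, with $0<\sigma<1/2$, the critical recording length is $p^{\nu(\sigma)+o(1)}$, where
$$\nu(\sigma)=\max\Big\{1-(r-1)\sigma,\ \frac{1+(r+1)\sigma}{2}\Big\},\qquad r=\Big\lceil\frac1{3\sigma}\Big\rceil .$$
Above this length, the lags and their weights can be recovered. Below it, no estimator does better than the zero vector. The exponent is less than $1$ for $\sigma<1/3$ and tends to $2/3$ as $\sigma\to0$. For $\sigma<1/6$, recovery is possible even when every lag is longer than the entire record. A greedy algorithm attains the threshold in polynomial time for $\sigma\ge1/6$.

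## I. Introduction

Self-exciting generalized linear models describe a spike train through the influence of past spikes on the present spiking probability. The influence may extend over many time bins while involving only a few lags. This raises a basic question of compressed acquisition: how short can a recording be, relative to the memory of the process, and still determine the model?

Kazemipour, Wu and Babadi [1] posed this question for a linear model with $p$ lags, of which $s$ are significant. They gave recovery guarantees for $n$ of order $s^{2/3}p^{2/3}\log p$ transitions, and suggested that the factor $p^{2/3}$ could not be improved much. Pandit et al. [3] later obtained $n$ of order $s^3\log p$ under decay and spectral assumptions. In both works, the $n$ transitions are preceded by $p$ observed samples that are not counted. The record therefore has length $n+p$, which exceeds the ambient dimension.

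The same restriction appears in work on linear autoregressions [2], [5]. It also appears in the lag selection results of Ost and Takahashi [4], where the order may be as large as a fixed fraction of the record. Recent results on short observation times for Hawkes networks [6], [7] concern the number of nodes rather than the length of the memory. The restriction looks unavoidable, since a record of length $N\le p$ contains no complete transition of the chain.

In this paper, we remove this restriction and determine the exponent of the total recording length, with matching upper and lower bounds. Two nearby bins can share a distant, unobserved ancestor, so a small signed sum of long lags leaves a trace in the autocovariance at a short lag. We show that these traces determine the model, including in regimes where each one is far below the noise level. We also show that no statistic succeeds on polynomially shorter records. We know of no earlier recovery guarantee for these models with $N<p$.

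The reconstruction step is related to the turnpike problem [8], in which all differences of a set are given. Here only the small signed sums are available, without labels and in noise. It is also related to the theorem of Conlon and Gowers [9] on Freiman homomorphisms of sparse random sets. In our setting no homomorphism is given, and most of the work lies in constructing one.

Section II formulates the problem. Section III presents the estimators and the main results, and Section IV discusses their limitations. The proofs are in Appendices A–C.

## II. Preliminaries and Problem Formulation

Write $[n]=\{1,\dots,n\}$. Fix constants
$$0<\sigma<\tfrac12,\qquad 0<w_{\min}\le w_{\max},\qquad \mu>0,\qquad \mu+w_{\max}<1,$$
and let $s=p^\sigma$. We ignore integer rounding where it is immaterial.

Let the lags $k=(k_1,\dots,k_s)$ be independent and uniform on $[p]$. They are distinct with probability tending to one, and we denote their set by $S$. Let $w_1,\dots,w_s\in[w_{\min},w_{\max}]$ be arbitrary deterministic weights. We consider the stationary binary process with spiking probability
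$$\mathbb P(x_t=1\mid x_{t-1},x_{t-2},\dots)=\mu+\sum_{\ell=1}^p\theta_\ell x_{t-\ell},\qquad \theta_\ell=\sum_{j:\,k_j=\ell}\frac{w_j}{s}.\tag{1}$$
This is the canonical self-exciting process of [1] with nonnegative weights. The scale $1/s$ keeps (1) a probability. We do not need the assumption of [1] that spiking probabilities stay below $1/2$.

The estimation problem is the following: *given only $x_1,\dots,x_N$, estimate $\theta$.* The estimator may use $p,s,w_{\min},w_{\max}$. The lags, the weights and $\mu$ are unknown.

"With high probability" means with probability tending to one as $p\to\infty$. The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change between occurrences. We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le(\log p)^CB$ for large $p$.

## III. Theoretical Results

Let $L=\lfloor N/2\rfloor$, and let $q(\theta)=(q_1,\dots,q_L)$ be the autocorrelations of the process. They do not depend on $\mu$, by (5) below. Both estimators use only the empirical values
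$$\hat q_\ell=\frac{1}{L\bar x(1-\bar x)}\sum_{t=1}^L(x_t-\bar x)(x_{t+\ell}-\bar x),\qquad \ell\in[L],$$
where $\bar x$ is the sample mean.

### A. Covariance Matching

Let $\Theta$ be the set of parameter vectors of the form (1) whose lags are *regular* and whose weights lie on a uniform grid of $p$ points in $[w_{\min},w_{\max}]$. Regularity is an explicit counting condition, stated in Appendix A, that random lags satisfy with high probability. Define
$$\hat\theta_{\sf cov}\in\arg\min_{\vartheta\in\Theta}\|\hat q-q(\vartheta)\|_2.\tag{2}$$

### B. Greedy Estimation

The greedy estimator finds the lags in increasing order. For a current lag set $\hat S$, an integer $y$, and an interval $I$ whose points are within distance $L$ of $y$, put
$$U(y,I)=\sum_{z\in\hat S\cap I:\ z\ne y,\ |y-z|\notin\hat S}\hat q_{|y-z|}.$$

1. Set $\hat S=\{\ell\le L:\hat q_\ell\ge w_{\min}/(2s)\}$.
2. For $y=L+1,\dots,p$, add $y$ to $\hat S$ if $U(y,[y-L,y-1])\ge w_{\min}^2N/(20sp)$.
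3. Partition $[p]$ into intervals $I$ with $L/2\le|I|\le L$. For $y\in\hat S\cap I$, set $\hat\theta_y=U(y,I)\big/\big(\sum_{z\in\hat S\cap I}U(z,I)\big)^{1/2}$. Set all other entries to zero.

The algorithm aborts if $|\hat S|$ exceeds $s$, so it uses $\tilde O(ps)$ operations.

### C. Theoretical Guarantees

Define
$$r=\Big\lceil\frac1{3\sigma}\Big\rceil,\qquad \nu(\sigma)=\max\Big\{1-(r-1)\sigma,\ \frac{1+(r+1)\sigma}2\Big\}.\tag{3}$$
Fix $\epsilon>0$. In the two recovery theorems, surplus samples are first discarded as specified in the proofs.

**Theorem 1.** *If $N\ge p^{\nu(\sigma)+\epsilon}$, there is an estimator $\hat\theta$, with support $\hat S$, such that with high probability*
$$\|\hat\theta-\theta\|_2\le p^{-c}\|\theta\|_2,\qquad|\hat S\triangle S|\le p^{-c}s.\tag{4}$$
*For $\sigma<1/6$ one may take $\hat\theta_{\sf cov}$. For $\sigma\ge1/6$ a polynomial-time estimator suffices, and it gives $\hat S=S$.*

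**Theorem 2.** *If $N\le p^{\nu(\sigma)-\epsilon}$, then every estimator satisfies, with high probability,*
$$|\langle\hat\theta,\theta\rangle|\le o(1)\|\hat\theta\|_2\|\theta\|_2,\qquad\text{and hence}\qquad\|\hat\theta-\theta\|_2\ge(1-o(1))\|\theta\|_2 .$$
*This holds even if $\mu$ and the weights are known.*

**Theorem 3.** *If $\sigma<1/3$ and $N\ge p^{\epsilon}\max\{p/s,\sqrt{ps^3}\}$, then with high probability the greedy estimator satisfies $\hat S=S$ and (4).*

***Remarks.*** The threshold is not monotone in the sparsity:

| $\sigma$ | $1/3$ | $1/5$ | $1/6$ | $1/8$ | $1/9$ | $1/11$ | $\to0$ |
|---|---|---|---|---|---|---|---|
| $\nu(\sigma)$ | $1$ | $4/5$ | $5/6$ | $3/4$ | $7/9$ | $8/11$ | $\to2/3$ |

Formula (3) gives $\frac23(1+\sigma)\le\nu(\sigma)\le\frac23+\sigma$, with equality on the left exactly when $\sigma=1/(3r-1)$. Thus the quantity $s^{2/3}p^{2/3}$, which appears in [1] as a sufficient number of transitions, is the lower envelope of a different resource, the total recording length.

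For $\sigma<1/6$ we have $\nu(\sigma)<1-\sigma$, while the smallest lag is of order $p^{1-\sigma}$. Theorem 1 then recovers the model although no observed bin directly influences any other observed bin. Some genericity is necessary here: if all lags are multiples of $N$, the record is i.i.d.

***Proof Sketches.*** A signed sum of $r$ lags that falls in $[L]$ produces an autocorrelation of order $s^{-r}$. Each lag takes part in about $D=s^{r-1}N/p$ such sums. Recovery should require $D\gg1$, so that the lag leaves a trace, and $DNs^{-2r}\gg1$, so that its traces together exceed the noise. These are the two terms in (3).

For Theorem 1, covariance matching returns a set $\hat S$ that reproduces almost all small $r$-term sums of $S$. A short list of integers cannot predict many random lags. This forces the agreement of sums to come from a correspondence between individual lags, and a linearity test shows that the correspondence is the identity.

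For Theorem 2, we represent the process by a random forest and reveal the shortest connections between observed bins. These involve a vanishing fraction of the lags. A second moment calculation shows that the rest of the record carries $o(s)$ bits of information.

## IV. Conclusion and Future Work

A sparse self-exciting process can be identified from a vanishing fraction of one memory length, and (3) gives the exact exponent. The results are asymptotic. They concern the linear link, random lags and comparable positive weights, and they leave subpolynomial factors in the threshold undetermined.

For $\sigma<1/6$, our optimal estimator uses exhaustive search, while the greedy estimator needs about $p/s$ samples. We do not know whether this gap is inherent. Inhibitory weights and nonlinear links also remain open.

## Appendix A: Proofs of Main Theorems

### A. Roadmap of the Proofs

We first establish four lemmas and prove Theorem 3. We then deduce Theorem 1 from a rigidity statement (Proposition 1) and Theorem 2 from an information bound (Proposition 2). These propositions are proved in Appendices B and C.

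### B. Preliminaries and Notation

Put $W=[N]$. We may assume throughout that $N\le2p$. The definition of $r$ gives $s^{r+1}\le p$, and $s^{2r}\le p^{1-c}$ when $r\ge3$.

We use the standard copying representation of (1); see [12], [13]. Independently, each $t\in\mathbb Z$ chooses the label $j$ with probability $w_j/s$, which *opens* an edge from $t$ to $t-k_j$. Otherwise $t$ is a root. The open edges form a forest. Give each tree an independent Bernoulli$(\pi)$ value, where $\pi=\mu/(1-\|\theta\|_1)$, and let $x_t$ be the value of the tree $\mathcal T_t$ containing $t$. This process is stationary and satisfies (1), whose stationary law is unique. Note that $\pi$ is bounded away from $0$ and $1$.

A *path* is a self-avoiding sequence of potential edges that first moves backward in time and then forward. Either part may be empty. Two vertices of the same tree are joined by exactly one open path. Therefore
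$$q_\ell=\mathbb P(\mathcal T_0=\mathcal T_\ell)=\sum_{\text{paths from }\ell\text{ to }0}\ \prod_{\text{labels }j\text{ on the path}}\frac{w_j}s.\tag{5}$$

Let $\varrho=(1+w_{\max})/2$. Define $G_n(y)$ as $(\varrho/s)^n$ times the number of tuples $(i,j_1,\dots,j_n)$, with $0\le i\le n$, such that
$$k_{j_1}+\dots+k_{j_i}-k_{j_{i+1}}-\dots-k_{j_n}=y.$$
Put $G_{\ge g}=\sum_{n\ge g}G_n$ and $G=G_{\ge1}$. These functions are even, and $\sum_yG_n(y)=(n+1)\varrho^n$. In particular, $\|q(\theta)\|_1\le C$. Differentiating (5) shows that changing each $w_j$ by at most $\delta$ changes $q(\theta)$ by at most $C\delta$ in $\ell_1$.

The *order* of an integer $y$ is
$$\operatorname{ord}(y)=\min\{\|m\|_1:m\in\mathbb Z^s,\ m\cdot k=y\}.$$
We call $k$ *regular* if the following hold, with a sufficiently large constant $C_0=C_0(r)$.

- **(R1)** For $1\le n\le2r+2$ and every integer interval $I$,
$$\#\{m:\|m\|_1=n,\ m\cdot k\in I\}\le C_0\big(\log^np+s^n|I|/p\big).$$
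- **(R2)** The lags are distinct. If $r\ge3$, all values $m\cdot k$ with $\|m\|_1\le r$ are distinct.

**Lemma 1.** *With high probability, $k$ is regular.*

*Proof.* For $m\ne0$, conditioning on all but one lag in its support gives $\mathbb P(m\cdot k\in I)\le|I|/p$. A union bound proves (R2).

Let $X$ be the count in (R1), let $u=\lceil\log p\rceil$, and expand $X^u$ over sequences $m_1,\dots,m_u$. At most $(2nu)^n$ choices of $m_i$ are supported on indices used earlier. Each of the other choices, at most $(2s)^n$ in number, has a new index. Integrating over the new indices in reverse order gives
$$\mathbb EX^u\le\big((2nu)^n+(2s)^n|I|/p\big)^u.$$
Markov's inequality and a union bound over the $O(p^2)$ relevant intervals prove (R1). ∎

**Lemma 2.** *Let $k$ be regular.*

*(a) For every interval $I$, $\sum_{y\in I}G(y)\lesssim1/s+|I|/p$.*

*(b) If $1\le g\le r+1$ and $\operatorname{ord}(y)\ge g-1$, then $G_{\ge g}(y)\lesssim s^{-g}$. In particular, $q_\ell\lesssim s^{-g}$ if $\operatorname{ord}(\ell)\ge g$.*

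*Proof.* For (a), fix all labels but one and apply (R1) with $n=1$.

For (b), first take $g\le n\le2g$. A vector $m$ of norm $n'$ arises from $O(s^{(n-n')/2})$ signed words of length $n$, and only when $n'\le n$ and $n'\equiv n\pmod2$. By (R1), vectors of norm $n'$ contribute $\tilde O(s^{-(n+n')/2}+1/p)$ to $G_n(y)$. Since $n'\ge g-1$, parity gives $n+n'\ge2g$. Also $1/p\le s^{-g}$.

For $n=2g$, this bound holds for every $y$. For $n>2g$, fixing all but $2g$ labels therefore gives $G_n(y)\lesssim(n+1)\varrho^ns^{-g}$, uniformly in $n$. Sum over $n$. ∎

**Lemma 3.** *For all $n\ge1$, $\mathbb E|\mathcal T_t|^n\le(Cn)^n$. Consequently, with probability at least $1-p^{-5}$, every tree meeting $W$ has at most $\log^2p$ vertices.*

*Proof.* We use the tree-graph argument of [14]. If $u_1,\dots,u_n\in\mathcal T_t$, the subtree spanning these vertices and $t$ consists of $2n-1$ edge-disjoint, possibly empty paths, arranged in one of $(2n-3)!!$ ways. The probability that a set of edges is open is at most the product of their probabilities. The paths from a given vertex have total probability at most $(1-\varrho)^{-2}$. Hence
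$$\mathbb E|\mathcal T_t|^n\le(2n-3)!!\,(1-\varrho)^{-4n}.$$
For the second claim, apply Markov's inequality with $n=\lceil\log p\rceil$. ∎

**Lemma 4.** *Fix $\theta$ and a family of at most $e^u$ vectors in $\mathbb R^L$, where $u\ge\log p$. With high probability, uniformly in $\theta$, every vector $a$ in the family satisfies*
$$|\langle\hat q-q,a\rangle|\lesssim\|a\|_2\sqrt{u/N}+\|a\|_1u/N.$$

*Proof.* Let $Y_\ell=\#\{t\in[L]:\mathcal T_t=\mathcal T_{t+\ell}\}$, so that $\mathbb EY=Lq$. Turning a vertex $z$ into a root changes $Y$ by at most $|\mathcal T_z\cap W|^2$ in $\ell_1$. The Efron–Stein inequality and Lemma 3 give
$$\mathbb E\|Y-Lq\|_2^2\le\mathbb E\sum_z|\mathcal T_z\cap W|^4\le\sum_{t\in W}\mathbb E|\mathcal T_t|^4\le CN.$$
Thus $\|Y/L-q\|_2\lesssim N^{-1/2}$ with high probability.

Condition on a forest satisfying the size bound of Lemma 3. Let $\check q$ be $\hat q$ with $\pi$ in place of $\bar x$. Then $\langle\check q,a\rangle$ is a quadratic form in the independent standardized tree values, with mean $\langle Y/L,a\rangle$. Its matrix $A$ satisfies $\|A\|_F\lesssim\|a\|_2/\sqrt N$ and $\|A\|_{\rm op}\lesssim\|a\|_1/N$.

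The Hanson–Wright inequality [16] says that such a form in bounded, centered, independent variables deviates from its mean by at most $C(\|A\|_F\sqrt u+\|A\|_{\rm op}u)$, except with probability $2e^{-2u}$. A union bound proves the lemma for $\check q$.

Under the same conditioning, Hoeffding's inequality shows that all averages of $x$ over subintervals of $W$ of length at least $L$ equal $\pi+\tilde O(N^{-1/2})$. Hence
$$\hat q_\ell=(1+\tilde O(N^{-1/2}))\,(\check q_\ell+\tilde O(1/N)),$$
where the first factor does not depend on $\ell$. Since $\|q\|_2\le C$, the claim follows. ∎

### C. Proof of Theorem 3

Decrease $\epsilon$ and discard samples so that $\epsilon<\sigma$ and $N=p^\epsilon\max\{p/s,\sqrt{ps^3}\}\le p$. In this proof put $D=sN/p$. Then $D\ge p^\epsilon$ and $ND\ge p^{2\epsilon}s^4$. With high probability, $k$ is regular and, by Chernoff's bound, each interval $I\subset[p]$ with $|I|\ge L/2$ contains at least $D/10$ lags.

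By (5) and Lemmas 2 and 4,
$$\hat q_\ell=\theta_\ell+\tilde O(s^{-2}+N^{-1/2})\qquad(\ell\le L).\tag{6}$$
So the first step returns $S\cap[L]$.

Fix $y\in[p]$. Call $z\in S\setminus\{y\}$ *accidental* if $y-z=m\cdot k$ for some $\|m\|_1\le2$, other than the trivial representation available when $y\in S$. Adding $z$ to a nontrivial representation causes no cancellation. Hence $z$ occurs in a representation of $y$ of norm at most $3$. By (R1) and $s^3\le p$, there are $\tilde O(1)$ accidental lags.

For every other $z$, Lemma 2 gives $q_{|y-z|}=\theta_y\theta_z+\tilde O(s^{-3})$. For accidental $z$ with $|y-z|\notin S$, it gives $q_{|y-z|}\lesssim s^{-2}$.

Now compute $U(y,I)$ with the true set $S$, and apply Lemma 4 to these at most $p^3$ statistics. Simultaneously for all admissible $y$ and $I$,
$$U(y,I)=\theta_y\sum_{z\in I}\theta_z+\tilde O\big(s^{-2}+Ds^{-3}+\sqrt{D/N}\big)=\theta_y\sum_{z\in I}\theta_z+\tilde O(p^{-\epsilon}D/s^2).$$
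For $|I|\ge L/2$, the main term is zero if $y\notin S$ and at least $w_{\min}^2D/(10s^2)$ if $y\in S$. By induction on $y$, every decision in the second step is correct. The same display shows that the third step returns $\theta_y(1+\tilde O(p^{-\epsilon}))$. ∎

### D. Proof of Theorem 1

If $r=1$, keep $N=2p$ samples. By (6), thresholding $\hat q$ at $w_{\min}/(2s)$ proves the claim. If $r=2$, apply Theorem 3.

Suppose $r\ge3$. Decrease $\epsilon$, keep $N=p^{\nu(\sigma)+\epsilon}$ samples, and set $D=s^{r-1}N/p$. Since $(3r-3)\sigma<1$, for small $\epsilon$ we have
$$p^\epsilon\le D\le s,\qquad ND\ge p^{2\epsilon}s^{2r},\qquad s^{2r}\le p^{1-c}.\tag{7}$$

**Proposition 1 (Rigidity).** *Under (7), the following holds with high probability over $k$. Every $\hat\theta\in\Theta$ with $\|q(\hat\theta)-q(\theta)\|_2^2\le p^\epsilon s/N$ satisfies (4).*

When $k$ is regular, rounding the weights gives $\theta^\circ\in\Theta$ with $\|q(\theta^\circ)-q(\theta)\|_1\le C/p$. Apply Lemma 4 to the at most $p^{2s}$ vectors $q(\vartheta)-q(\theta^\circ)$, $\vartheta\in\Theta$. Their $\ell_1$ norms are bounded. For $a=q(\hat\theta_{\sf cov})-q(\theta^\circ)$, minimality in (2) gives
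$$\|a\|_2^2\le2\langle\hat q-q(\theta^\circ),a\rangle\lesssim\|a\|_2\sqrt{s/N}+s/N.$$
Hence $\|q(\hat\theta_{\sf cov})-q(\theta)\|_2^2\lesssim s/N$, and Proposition 1 applies. ∎

### E. Proof of Theorem 2

We may assume $N=p^{\nu(\sigma)-\epsilon}$ with $\epsilon<\sigma$. Let $P_k$ be the law of the record given $k$.

**Proposition 2 (Information bound).** *There are a set $\mathcal K$ of regular lag vectors, with $\mathbb P(k\in\mathcal K)\to1$, and a single law $Q$ such that $\mathrm{KL}(P_k\|Q)\lesssim p^{-\epsilon}s$ for all $k\in\mathcal K$.*

Condition on $k\in\mathcal K$. Let $S'$ index the $s\log p$ entries of $\hat\theta$ that are largest in magnitude. Let $\mathcal E$ be the event $|S\cap S'|\ge s/\sqrt{\log p}$.

If the record were drawn from $Q$ independently of $k$, the probability of $\mathcal E$ would be at most
$$2\cdot2^s(s\log p/p)^{s/\sqrt{\log p}}\le e^{-s}.$$
By the data processing inequality, its true probability is at most $(\log2+\tilde O(p^{-\epsilon}s))/s=o(1)$.

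Outside $\mathcal E$, apply Cauchy–Schwarz on $S\cap S'$, and use $|\hat\theta_\ell|\le\|\hat\theta\|_2/\sqrt{s\log p}$ off $S'$. Since $\|\theta\|_2\ge w_{\min}/\sqrt s$, this gives
$$|\langle\hat\theta,\theta\rangle|\le C(\log p)^{-1/4}\|\hat\theta\|_2\|\theta\|_2.\qquad∎$$

## Appendix B: Proof of Proposition 1

### A. Small Sums of Random Lags

A *relation* is a tuple $e=(j_1,\dots,j_r)$ of distinct indices with
$$v(e):=k_{j_1}+\dots+k_{j_{r-1}}-k_{j_r}\in[L].$$
*Few indices* means at most $p^{-c}s$ of them, and *few relations* means at most $p^{-c}sD$ of them.

Assume $k$ is regular. By (R1) and $D\le s$, an index lies in $\tilde O(D)$ relations, and a pair of indices lies in $\tilde O(1)$. In particular, few indices meet only few relations. By (R2), the value $v(e)$ determines $e$ up to the order of its first $r-1$ entries. Exactly $(r-1)!$ paths of length at most $r$ contribute to $q_{v(e)}$, so Lemma 2 gives
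$$q_{v(e)}=(r-1)!\prod_{j\in e}\theta_{k_j}+\tilde O(s^{-r-1}).\tag{8}$$

**Lemma 5.** *There is $c_0>0$ such that, with high probability, all but $\tilde O(p^{-\epsilon}s)$ indices lie in at least $c_0D$ relations.*

*Proof.* Condition on $k_j$. Place $j$ first in the tuple if $k_j\le p/2$, and last otherwise. If the middle $r-2$ lags lie in $[p/(4r),p/(2r)]$, the remaining lag has $L$ admissible values. So the number of relations with $j$ in this position has mean at least $cD$.

Tuples that share only $j$ are conditionally independent. Two tuples with different index sets are both relations with probability at most $(L/p)^2$. The variance is therefore $O(D+D^2/s)=O(D)$. Apply Chebyshev's inequality to each $j$, and then Markov's inequality. ∎

A *predictor of density $\beta$* assigns to each $j$ and each $(k_1,\dots,k_{j-1})$ a subset of $[p]$ of size at most $\beta p$. It *predicts* $j$ if this subset contains $k_j$.

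**Lemma 6.** *Fix at most $e^u$ predictors of density $\beta$. With high probability, each predicts at most $2\beta s+u+\log p$ indices.*

*Proof.* For one predictor, the number $X$ of predicted indices satisfies $\mathbb Ee^X\le e^{(e-1)\beta s}$. Use Markov's inequality and a union bound. ∎

We will build predictors from small random samples. This use of sampling is modeled on the random restrictions of [9] and on the argument of Katz and Trevisan [10].

### B. A Linearity Test

**Lemma 7.** *Let $\eta=p^{-c_1}$ with $0<c_1\le\epsilon$, and let $\alpha=p^{-c_2}$ with $c_2>0$ sufficiently small. Let $(\varsigma,b)$ be $(-1,0)$ or $(1,r)$. With high probability, every $f:[s]\to\mathbb Z\cap[-2p,2p]$ that satisfies*
$$|f_{j_1}+\dots+f_{j_{r-1}}+\varsigma f_{j_r}|\le b\tag{9}$$
*on all but $\eta sD$ relations has $|f_j|\le Cb/\alpha$ for all but $C\alpha s$ indices.*

*Proof.* Let $\Omega=\{y\in[p]^r:y_1+\dots+y_{r-1}-y_r\in[L]\}$. Its size is of order $p^{r-1}L$.

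**Step 1. Extending $f$ to $[p]$.** Put each index in a set $T$ independently with probability $\tau$, where $\tau^{r-1}=\eta^{-1/2}/D\le p^{-\epsilon/2}$. A *completion* of $j$ is a relation containing $j$ whose other indices lie in $T$.

An index in at least $c_0D$ relations lies in $\gtrsim D$ relations that are otherwise pairwise disjoint. It therefore has a completion, except with superpolynomially small probability. The expected number of indices with a completion violating (9) is at most $r\eta sD\tau^{r-1}=r\eta^{1/2}s$. So we can fix $T$, with $|T|\le2\tau s$, such that all but $\tilde O(\eta^{1/2}s)$ indices have a completion and no violating completion.

For $y\in[p]$, take the lexicographically first tuple in $\Omega$ with distinct entries that consists of $y$ and $r-1$ lags indexed by $T$. Define $F(y)$ as the value at $y$ that makes the sum in (9) zero. If there is no such tuple, set $F(y)=0$. Then
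$$|F(k_j)-f_j|\le b\quad\text{for all but }\tilde O(\eta^{1/2}s)\text{ indices}.\tag{10}$$
The function $F$ is determined by the pairs $(k_j,f_j)$, $j\in T$. It thus belongs to a deterministic family of size $\exp(\tilde O(\tau s))$.

**Step 2. Transferring the equation to $\Omega$.** Call $y\in\Omega$ *bad* if
$$|F(y_1)+\dots+F(y_{r-1})+\varsigma F(y_r)|>(r+1)b.$$
By (10), only $\tilde O(\eta^{1/2}sD)$ relations give bad tuples. We claim that at most $\alpha^rp^{r-1}L$ tuples of $\Omega$ are bad.

Fix a member of the family with more bad tuples than this. Only $O(p^{r-2}L)$ tuples of $\Omega$ have repeated entries. Let $X$ count the bad tuples with distinct entries inside a random subset of $[p]$ that includes each point independently with probability $s/(2p)$. Then $\mathbb EX\ge c\alpha^rsD$.

Janson's inequality [17, Theorem 2.14] gives
$$\mathbb P(X\le\mathbb EX/2)\le\exp\big(-(\mathbb EX)^2/(8\bar\Delta)\big),$$
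where $\bar\Delta$ sums the joint inclusion probabilities over ordered intersecting pairs of counted tuples, including equal pairs. Here
$$\bar\Delta\le C\,\mathbb EX\Big(1+\sum_{i=1}^{r-1}s^{r-i}L/p\Big)\le CD\,\mathbb EX,$$
so the probability is at most $\exp(-c\alpha^rs)$. The count is monotone in the set, and the random set has size at most $s$ with probability at least $1/2$. The same bound, doubled, therefore holds for the uniform $s$-set $S$.

Choose $c_2$ so that $\alpha^r$ exceeds both $\tau$ and $\eta^{1/2}$ by a power of $p$. A union bound over the family proves the claim.

**Step 3. Solving the dense problem.** We adapt the self-correction argument of [11]. Put $n=\lfloor\alpha p\rfloor$, which exceeds $L$ for small $c_2$, and $I=[n,p-rn]$. Choose independently and uniformly
$$y\in I,\qquad y_2,\dots,y_{r-1}\in[n],\qquad v\in[L],$$
and set $z=y+y_2+\dots+y_{r-1}-v$. Write $\Delta_dF(y)=F(y+d)-F(y)$, and let $\approx$ denote equality up to $Cb$.

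Fix $d\in[n]$. Consider the tuple $(y,y_2,\dots,y_{r-1},z)$, and the two tuples obtained by adding $d$ to $z$ and to either $y$ or $y_2$. All three lie in $\Omega$, and each is bad with probability $O(\alpha^2)$. When none is bad,
$$\Delta_dF(y)\approx\Delta_dF(y_2)\approx-\varsigma\Delta_dF(z).$$
Since $y$ and $y_2$ are independent, there is a number $\gamma_d$ such that, with probability $1-O(\alpha^2)$,
$$\Delta_dF(y)\approx\gamma_d\quad\text{and}\quad\Delta_dF(z)\approx-\varsigma\gamma_d.\tag{11}$$

If $\varsigma=1$, then $\gamma_d\approx-\gamma_d$, because the laws of $y$ and $z$ are within total variation distance $O(\alpha)$. Hence $\gamma_d\approx0$.

If $\varsigma=-1$, then $b=0$ and all the equalities are exact. Replacing $v$ by $v-1$ shows that $\Delta_1F(z)=0$ with probability $1-o(1)$, so $\gamma_1=0$. The laws of $y$ and $y+1$ are within total variation distance $o(1)$. The identity $\Delta_{d+1}F(y)=\Delta_dF(y+1)+\Delta_1F(y)$ and (11) then give $\gamma_{d+1}=\gamma_d+\gamma_1$. Hence every $\gamma_d$ is zero.

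Any displacement within $I$ splits into $O(1/\alpha)$ steps of size at most $n$. It follows that $|F(y)-F(y')|\le Cb/\alpha$ for all but an $O(\alpha)$ fraction of pairs in $I$. So $F$ is within $Cb/\alpha$ of a constant $F_0$ outside $O(\alpha p)$ points of $[p]$.

Only $O(\alpha p^{r-1}L)$ tuples of $\Omega$ are bad or contain one of these points. Any other tuple gives $|(r-1+\varsigma)F_0|\le Cb/\alpha$. Since $r\ge3$, we obtain $|F|\le Cb/\alpha$ outside $O(\alpha p)$ points. By Lemma 6, applied to the exceptional sets of the family, only $O(\alpha s)$ lags are exceptional. Combining this with (10) completes the proof. ∎

### C. Proof of the Proposition

Let $\hat\theta$ be as in the statement, with lag set $\hat S$. All applications of Lemma 6 below are to deterministic families, so they hold for all $\hat\theta$ simultaneously. By (7),
$$\|q(\hat\theta)-q(\theta)\|_2^2\le p^{-\epsilon}sD\,s^{-2r}.\tag{12}$$

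**Step 1. Almost every relation is matched.** If $v(e)$ has order greater than $r$ with respect to $\hat S$, then $q_{v(e)}(\hat\theta)\lesssim s^{-r-1}$. By (8) and (12), this happens for few relations.

By (R1) for $\hat S$, only $\tilde O(D)$ values in $[L]$ have order less than $r$. Only $\tilde O(s)$ have a representation of norm $r$ with a repeated lag. Hence, for all but few relations $e$, we can fix a set $R(e)\subset\pm\hat S$ of $r$ elements with distinct absolute values such that
$$v(e)=\sum_{y\in R(e)}y.$$
Call these relations *matched*. By (R1), two given elements of $\pm\hat S$ lie together in $R(e)$ for only $\tilde O(1)$ relations $e$.

A matched relation *supports* the pair $(j,y)$ if $k_j$ occurs in $v(e)$ with a sign $\varsigma$ and $\varsigma y\in R(e)$. Let $\delta=p^{-c_3}$, where $c_3=\min\{\epsilon,1-2r\sigma\}/6$. Call $y$ a *partner* of $j$ if at least $\delta^2D$ relations support $(j,y)$.

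**Step 2. Almost every index has a partner.** Call $j$ *loose* if it lies in at least $\delta D$ matched relations that support no pair $(j,y)$ with $y$ a partner of $j$. For each such relation, form a set of $2r-1$ elements in the disjoint union $S\sqcup\hat S$: its $r-1$ lags other than $k_j$, and the absolute values of the elements of $R(e)$.

An element of $S$ lies in $\tilde O(1)$ of these sets. An element of $\hat S$ lies in at most $2\delta^2D$ of them. Thus $\gtrsim1/\delta$ of the sets are pairwise disjoint.

Sample $S\sqcup\hat S$ at rate $\tau=\delta^{1/(2r)}$. Since $\tau^{2r-1}/\delta$ is a positive power of $p$, some sample $T$ of size at most $4\tau s$ contains one such set for every loose $j$. Each loose $k_j$ is then a signed sum of $2r-1$ elements of $T$. There are at most $Cs^{2r-1}\le p^{1-c}$ such sums, and there are $\exp(\tilde O(\tau s))$ possible lists $T$ of integers in $[p]$. By Lemma 6, few indices are loose.

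**Step 3. Partners rarely coincide.** Let $y$ be a partner of $j$. For each relation supporting $(j,y)$, form the set of Step 2 and delete $|y|$. Each element lies in $\tilde O(1)$ of these sets of size $2r-2$. So $\gtrsim\delta^2D$ of them are pairwise disjoint.

Now sample at the rate $\tau$ given by $\tau^{2r-2}=\delta^{-3}/D\le p^{-\epsilon/2}$. Some sample $T$ of size at most $4\tau s$ contains one such set for every partner pair. Let $\mathcal A$ consist of the signed sums of $r-1$ distinct elements taken from the same side of $T$. Then $\mathcal A=-\mathcal A$ and $|\mathcal A|\le C(\tau s)^{r-1}$. By (R1), each interval of length $4N+1$ contains $\tilde O(D)$ elements of $\mathcal A$.

Write $z\sim y$ if $z+a=y+a'\in[-N,N]$ for some $a,a'\in\mathcal A$. Every partner pair satisfies $k_j\sim y$, and hence $-k_j\sim-y$. Each integer has $\tilde O(D|\mathcal A|)$ neighbors, and
$$(D|\mathcal A|)^2\le C\delta^{-3}Ds^{2r-2}\le C\delta^{-3}s^{2r-1}.$$

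If $j$ and some $i<j$ have partners of equal absolute value, then $k_j\sim y\sim\pm k_i$ for some $y$. Given the earlier lags, this leaves $\tilde O(\delta^{-3}s^{2r})\le p^{1-c}$ possible values for $k_j$.

If both $y$ and $-y$ are partners of $j$, then $k_j+a_1=y+a_2$ and $y+a_3=-k_j+a_4$ for some $a_1,\dots,a_4\in\mathcal A$, with both values in $[-N,N]$. So
$$2k_j=a_2-a_1+a_4-a_3,\qquad|a_2-a_3|\le2N,\qquad|a_1+a_4|\le2N.$$
This leaves $\tilde O((D|\mathcal A|)^2)\le p^{1-c}$ possible values.

Apply Lemma 6 to all lists $T$ of this size for which $\mathcal A$ satisfies the stated interval bound. Few indices $j$ are of either kind.

**Step 4. The correspondence is the identity.** Discard the exceptional indices of Steps 2 and 3, and those in fewer than $c_0D/2$ matched relations. By Lemma 5 and Step 1, few indices are discarded.

Each remaining index has a partner, and all partners of the remaining indices have distinct absolute values. Since $|\hat S|=s$, few of these indices have more than one partner. Discard them too, and let $y_j$ be the unique partner of each remaining $j$.

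All but few relations contain only remaining indices and support $(j,y_j)$ for each of them. For such a relation,
$$R(e)=\{y_{j_1},\dots,y_{j_{r-1}},-y_{j_r}\}.$$
Thus $f_j=y_j-k_j$, extended by zero, satisfies (9) with $(\varsigma,b)=(-1,0)$ on all but few relations. Lemma 7 gives $y_j=k_j$ for all but few indices. Hence $|S\triangle\hat S|\le p^{-c}s$.

**Step 5. The weights agree.** All but few relations now have all their lags in $\hat S$, so (8) applies to both $\theta$ and $\hat\theta$. By (12), all but few also satisfy $|q_{v(e)}(\hat\theta)-q_{v(e)}(\theta)|\le p^{-\epsilon/4}s^{-r}$.

Put $g_j=\log(\hat\theta_{k_j}/\theta_{k_j})$ if $k_j\in\hat S$, and $g_j=0$ otherwise. On the relations just described, $|\sum_{j\in e}g_j|\le Cp^{-\epsilon/4}$. Apply Lemma 7 to the integers nearest to $p^{\epsilon/5}g_j$, with $(\varsigma,b)=(1,r)$ and $\alpha\ge p^{-\epsilon/10}$. It gives $|g_j|\le Cp^{-\epsilon/10}$ for all but few indices. Every entry of $\theta$ and $\hat\theta$ is at most $1/s$, so (4) follows. ∎

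## Appendix C: Proof of Proposition 2

Take $h=r$ if the first term attains the maximum in (3), and $h=r-1$ otherwise. Then $h\ge1$. Using $3r\sigma\ge1$ in the first case and $(3r-3)\sigma<1$ in the second, we obtain
$$s^{h-1}N/p\le p^{-\epsilon},\qquad \frac{N^2}{ps^{h+1}}\le p^{-2\epsilon}s.\tag{13}$$
Put $D_h=s^hN/p\le p^{-\epsilon}s$. Call a nonzero $m\in\mathbb Z^s$ *short* if $|m\cdot k|\le N$. Let $\mathcal K$ consist of the regular $k$ with the following properties:

- no short vector has norm less than $h$;
- at most $D_h\log p$ short vectors have norm $h$;
- the following bound holds:
$$\sum_{\|m\|_1\le h}s^{-\|m\|_1}\sum_{0<|\ell|\le N}G(\ell+m\cdot k)\le\frac Np\log p.\tag{14}$$

A signed word with net vector $m'$ contributes to (14) only if $m'-m$ is short. So the left side has expectation $O(N/p)$. Markov's inequality, applied to each of the three properties, gives $\mathbb P(k\in\mathcal K)\to1$. Fix $k\in\mathcal K$.

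**Step 1. Revealing the shortest connections.** Let $J$ be the union of the supports of the short vectors of norm $h$, so $|J|\lesssim p^{-\epsilon}s$. A *bridge* is a path of length $h$ with both ends in $W$. Its net vector is short and hence has norm exactly $h$. In particular, it uses only labels in $J$.

Let $Z$ be the set of open bridges, and let $\hat W$ be $W$ together with their vertices. The edges of $Z$ divide $\hat W$ into connected components, which we call *clumps*. Every clump meets $W$, and $x$ is constant on each clump.

Let $Q_k$ be the law of the record obtained by drawing $Z$ and giving the clumps independent Bernoulli$(\pi)$ values. It depends on $k$ only through $J$ and $(k_j)_{j\in J}$. So there are $\exp(\tilde O(p^{-\epsilon}s))$ distinct laws $Q_k$. Let $Q$ be their uniform mixture. By convexity of relative entropy, it suffices to prove
$$\mathbb E_Z\,\mathrm{KL}\big(P_k(\cdot\mid Z)\,\|\,Q_k(\cdot\mid Z)\big)\lesssim p^{-\epsilon}s.\tag{15}$$

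Put $K=1/\min\{\pi,1-\pi\}$. The divergence in (15) never exceeds $N\log K$. By Lemma 3, we may therefore restrict to those $Z$ whose clumps have at most $\log^2p$ vertices.

Condition on $Z$, and consider a vertex whose choice is not an edge of $Z$. Whatever the other vertices choose, this vertex may become a root or take a label outside $J$ without changing $Z$. These options have total prior probability at least $1-|J|/s$. So each of its edges has conditional probability at most $\varrho/s$. Consequently, for any set $F$ of edges not used by $Z$,
$$\mathbb P(F\text{ is open}\mid Z)\le(\varrho/s)^{|F|}.\tag{16}$$

**Step 2. A second moment bound.** A *link* is a path between vertices of different clumps that uses no edge of $Z$ and is open with positive conditional probability. Let $\lambda(z,z')$ be the sum of $(\varrho/s)^{\text{length}}$ over links from $z$ to $z'$. Define a symmetric matrix, indexed by clumps, by
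$$M(B,B')=\sum_{z\in B,\,z'\in B'}\lambda(z,z').$$

We have $\lambda(z,z')\le G(z-z')$. If $h=1$, then $\hat W=W$ and $N/p\le p^{-\epsilon}$. If $h\ge2$, then $\hat W$ is covered by $\tilde O(1+D_h)$ translates of $W$, and $N/p\le1/s$. In both cases, Lemma 2(a) bounds the row sums of $M$ by $\tilde O(p^{-\epsilon})$. Hence $H=\sum_{n\ge1}M^n$ satisfies $\|H\|_{\rm op}=o(1)$ and $\|H\|_F\le2\|M\|_F$.

Let $\Pi$ be the partition of the clumps according to their trees. Call a set $A$ of clumps *even* if it meets every block of $\Pi$ in an even number of elements. Contract each clump to a point. In the resulting forest, an even set can be paired by edge-disjoint paths: take a pairing of minimum total length. Split these paths into links at the clumps they visit. By (16),
$$\mathbb P(A\text{ is even}\mid Z)\le\sum_{\text{pairings of }A}\ \prod_{\text{pairs }\{B,B'\}}H(B,B').\tag{17}$$
This is an analogue of Newman's Gaussian inequality [15].

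Let $\Pi'$ be a conditionally independent copy of $\Pi$. Form the bipartite multigraph whose vertices are the blocks of $\Pi$ and $\Pi'$, with one edge for each clump. For fixed partitions, the sum
$$\sum_x\frac{\mathbb P(x\mid Z,\Pi)\,\mathbb P(x\mid Z,\Pi')}{Q_k(x\mid Z)}$$
factors over the components of this graph. A component with $v$ vertices and $e$ edges contributes $\pi^{v-e}+(1-\pi)^{v-e}\le K^{e-v+1}$. The sum is thus at most $K^{\kappa}$, where $\kappa$ is the number of edges outside a spanning forest.

The sum modulo two of all fundamental cycles contains these $\kappa$ edges and has even degree at every vertex. It is therefore a set of at least $\kappa$ clumps that is even for both partitions. Let $\chi^2$ be the chi-square divergence between the two laws in (15). Averaging over $\Pi$ and $\Pi'$ gives
$$1+\chi^2\le\sum_AK^{|A|}\,\mathbb P(A\text{ is even}\mid Z)^2.$$
Insert (17). Two pairings of the same set form disjoint cycles of even length, so the right side is at most $\exp\big(\sum_{n\ge1}\operatorname{tr}[(KH)^{2n}]\big)$. Therefore
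$$\mathrm{KL}\le\log(1+\chi^2)\le C\|M\|_F^2\lesssim\sum_{z,z'\in\hat W}\lambda(z,z')^2.\tag{18}$$

**Step 3. Pairs with an endpoint in $W$.** Let $t'\in W$, and let $z$ lie in a different clump. Either $z=t\in W$, in which case put $d=0$, or $z$ lies on an open bridge at distance $1\le d\le h/2$ from an end $t\in W$.

Every link from $z$ to $t'$ has length at least $h+1-d$. Otherwise, when it is open, $t$ and $t'$ are joined by a path of length at most $h$. That path would be an open bridge, which would put them in the same clump. Also $\operatorname{ord}(t-t')\ge h$, so $\operatorname{ord}(z-t')\ge h-d$. Lemma 2(b) now gives
$$\lambda(z,t')^2\lesssim s^{d-h-1}G(z-t').$$

Suppose $d\ge1$. Fix $t$ and the net vector $m$ of the first $d$ steps, so that $\|m\|_1=d$ and $z=t+m\cdot k$. By (R1) and (13), only $\tilde O(1)$ bridges begin this way. Each is open with probability at most $s^{-h}$, and $s^{d-h}\le s^{-d}$. Including $d=0$, the expected contribution of these pairs to (18) is
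$$\lesssim s^{-h-1}\sum_{t\ne t'\in W}\ \sum_{\|m\|_1\le h}s^{-\|m\|_1}G(t-t'+m\cdot k)\lesssim\frac{N^2}{ps^{h+1}},$$
by (14).

**Step 4. Pairs outside $W$.** These occur only if $h\ge2$. Up to translation, there are $\tilde O(D_h)$ bridges with a marked vertex, and the translates of each are indexed by an interval of length at most $N$. Bridges in different clumps are edge-disjoint, so two given ones are both open with probability at most $s^{-2h}$. By Lemma 2(a), the sum of $G^2$ over an interval of length $N$ is $\tilde O(s^{-2})$. The expected contribution is therefore
$$\lesssim D_h^2Ns^{-2h-2}=\frac{N^3}{p^2s^2}\le\frac{N^2}{ps^{h+1}},$$
where the last step uses (13).

Steps 3 and 4, together with (13) and (18), prove (15). ∎
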